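# Controller Synthesis for Timeline-based Games via Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acampora, Geatti, Gigante, Montanari and Picotti synthesize controllers for discrete-time timeline-based games in doubly exponential time. Their core result is that the solution plans of a timeline-based planning problem are recognized by a deterministic automaton of doubly exponential size. We give a short proof of this result, for arbitrary synchronization rules with constants in binary. Our automaton simply stores, for each trigger, the set of ways in which its rule has been partially matched. This appears to need a triply exponential number of states. However, partial matches are closed under taking medians, and so only exponentially many different sets can be present at once. Two standard fixpoint computations then decide the game and produce a controller when one exists.

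## 1 Introduction

Timeline-based planning describes a system by a collection of state variables, whose evolutions are tied together by temporal constraints called *synchronization rules*. The approach comes from the scheduling of space operations [11]. Over discrete time, deciding whether a plan exists is EXPSPACE-complete [7], and plans can be recognized by a nondeterministic automaton of doubly exponential size [4].

*Timeline-based games* [8] add an environment, which chooses both what to do and when to do it. Deciding whether the controller wins is 2EXPTIME-complete [8]. To compute a controller one wants a *deterministic* automaton for plans, and determinizing the automaton of [4] would cost a third exponential. A singly exponential deterministic automaton exists for a fragment of the language, but not in general [5].

Acampora et al. [1] gave a direct deterministic construction of doubly exponential size. It represents partially matched rules by difference bound matrices and follows triggers individually during a window of time. Older triggers are merged by two auxiliary functions, which record what remains to be done and what may be discarded. Correctness is stated in [1], and the proofs appear in the appendix of the journal version [2].

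In this paper we show that this machinery can be dispensed with. For each trigger we keep the set of all its partial matches, with times recorded up to a cap. Nothing is discarded, so correctness is a direct induction. The size bound comes from one observation: *the termwise median of three partial matches is a partial match*. It follows that, among the triggers that can still use a given disjunct of a rule, those sharing a given capped match are consecutive. Hence few different sets occur together.

We obtain a deterministic automaton with $2^{2^{O(|P|^2)}}$ states for every discrete-time planning problem $P$. As in [1], its alphabet bounds the delay between consecutive events, and longer delays are written with empty events. We also obtain controller synthesis in doubly exponential time. For this we use the definition of winning strategy given in [1], letting the controller pass when it has no legal move. The reachability target used in [1] is not equivalent to that definition (see the end of Section 4), so we solve the game with two fixpoints instead of one.

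Several ingredients are borrowed. Our partial matches are a reduced form of the matching structures of [1, 2], where they are also grouped by trigger. Closure under minimum, maximum and median is a classical tool in constraint satisfaction [6, 9, 10]. Amarilli et al. [3] recently applied closure under minimum to subsequence matching with gap constraints. The fixpoints are the usual attractors [12]. What we add is the use of medians to bound the number of states. The proofs rely on none of these works.

Section 2 fixes the definitions. Section 3 builds the automaton and bounds its size, Section 4 derives the controller, and Section 5 concludes.

## 2 Timeline-based games

We recall the setting of [1, 8]. Time is discrete, and numbers are written in binary.

### 2.1 State variables, event sequences, synchronization rules

A *state variable* $x$ has a finite domain $V_x$. Each value $v\in V_x$ has a set $T_x(v)$ of allowed successors, a minimum and a maximum duration, and a tag declaring it controllable or uncontrollable. Given a set $\mathsf{SV}$ of variables, let $\mathsf A$ be the set of *actions* $\mathrm{start}(x,v)$ and $\mathrm{end}(x,v)$. An *event* is a pair $(A,\delta)$ of a set $A\subseteq\mathsf A$ and an integer *delay* $\delta\ge1$.

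**Definition 1 (Event sequence).** An *event sequence* is a finite sequence of events such that, for each variable $x$:

1. the actions on $x$, listed in order and with ends first inside each event, alternate between starts and ends, and the action after $\mathrm{start}(x,v)$, if any, is $\mathrm{end}(x,v)$;
2. an end on $x$ is accompanied by a start on $x$, except possibly in the last event, and a start on $x$ is accompanied by an end on $x$, except possibly in the first.

It is a *partial plan* if the first action on a variable is never an end.

The *time* of an event is the sum of the delays up to and including its own. An occurrence of $\mathrm{start}(x,v)$ and the next $\mathrm{end}(x,v)$ delimit a *complete token*. If there is no such end, the token is *open*.

A *synchronization rule* has the form
$$a_0[x_0=v_0]\to \mathsf E_1\vee\dots\vee \mathsf E_k ,$$
where each *existential statement* $\mathsf E_j$ has the form
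$$\exists\, a_1[x_1=v_1]\dots a_r[x_r=v_r]\,.\,\mathsf C .$$
The *terms* of the statement are $\mathrm{start}(a)$ and $\mathrm{end}(a)$, for the *names* $a\in\{a_0,\dots,a_r\}$. The clause $\mathsf C$ is a conjunction of *atoms* $T\le_{l,u}T'$, where $T,T'$ are terms, $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$.

A *match* of the statement assigns to each name $a_i$ a complete token with variable $x_i$ and value $v_i$. For every atom, the time of $T'$ minus the time of $T$ must lie between $l$ and $u$. A *trigger* is an occurrence of $\mathrm{start}(x_0,v_0)$. The rule is *satisfied* if, for each trigger, some $\mathsf E_j$ has a match in which $a_0$ starts at that trigger. A *triggerless* rule has $\top$ in place of $a_0[x_0=v_0]$, and only asks that some $\mathsf E_j$ have a match.

**Definition 2 (Planning problem).** A *timeline-based planning problem* is a pair $P=(\mathsf{SV},S)$, where $S$ is a set of rules. A *solution plan* is an event sequence that satisfies all the rules and respects the variables. The latter means that consecutive values obey $T_x$, complete tokens obey their duration bounds, and open tokens have not exceeded their maximum duration.

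### 2.2 The game arena

A *timeline-based game* is a tuple $G=(\mathsf{SV}_C,\mathsf{SV}_E,\mathcal S,\mathcal D)$ of controlled variables, external variables, system rules and domain rules. The controller, *Charlie*, owns the starts on $\mathsf{SV}_C$ and the ends of controllable values. The environment, *Eve*, owns the other actions.

The game begins with the empty plan $\varepsilon$. In each *round* Charlie moves and Eve replies. Below, $A_C$ is a nonempty set of Charlie's actions and $A_E$ is a possibly empty set of Eve's. There are three kinds of round.

- A *starting* round $(\mathrm{play}(A_C),\mathrm{play}(A_E))$ contains only starts, and adds $A_C\cup A_E$ to the last event. On $\varepsilon$ it creates the first event, whose delay is immaterial and is taken to be 1.
- An *ending* round $(\mathrm{play}(A_C),\mathrm{play}(A_E))$ contains only ends, and appends $(A_C\cup A_E,1)$.
- An *ending* round $(\mathrm{wait}(\delta_C),\mathrm{play}(\delta_E,A_E))$, with $1\le\delta_E\le\delta_C$, contains only ends, and appends $(A_E,\delta_E)$.

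A round $\rho$ is *applicable* to a partial plan $\bar\mu$ if two conditions hold. Its outcome $\rho(\bar\mu)$ must be an event sequence, and $\rho$ must be an ending round if and only if every variable has an open token in $\bar\mu$. Neither condition depends on delays. A move of Charlie is applicable if some reply completes it to an applicable round.

A *strategy* for Charlie maps each partial plan to an applicable move. A strategy for Eve maps each partial plan and applicable move to a reply that forms an applicable round. This presupposes that Charlie can always move. Where he cannot, we let him *pass*, and the round leaves the plan unchanged.

Let $\mathsf{SV}=\mathsf{SV}_C\cup\mathsf{SV}_E$. A partial plan is *successful* if it is a solution plan for $(\mathsf{SV},\mathcal S)$, and *admissible* if it is one for $(\mathsf{SV},\mathcal D)$.

**Definition 3 (Winning strategy).** A strategy for Eve is *admissible* if, against every strategy for Charlie, the play reaches an admissible plan. A strategy for Charlie is *winning* if, against every admissible strategy for Eve, the play reaches a successful plan.

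## 3 A deterministic automaton for timeline-based planning

Let $P=(\mathsf{SV},S)$ be a planning problem. Following [1], the alphabet is $\Sigma=2^{\mathsf A}\times\{1,\dots,d\}$, where $d$ is one more than the largest finite bound in an atom. Longer delays are split by inserting empty events.

To check the rules, we read an event $(A,\delta)$ as $\delta-1$ copies of the letter $\emptyset$ followed by the letter $A$. Positions then coincide with times. From now on, $w=w_1\dots w_n$ is an *arbitrary* word over $2^{\mathsf A}$.

Fix a rule $\mathsf R$ with statements $\mathsf E_1,\dots,\mathsf E_k$. Replace each atom $T\le_{l,u}T'$ by $T-T'\le -l$ and, if $u$ is finite, $T'-T\le u$. Every clause is now a set of *constraints* of the form $T'-T\le c$, with $c\in\mathbb Z$.

### 3.1 Partial matches

A partial match places each term either at a position of $w$ or at $n+1$, which stands for "not yet". For a name $a[x=v]$ and $1\le t\le n+1$, let $\mathrm{next}_a(t)$ be the first position after $t$ whose letter contains $\mathrm{end}(x,v)$, or $n+1$ if there is none. This function is nondecreasing.

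**Definition 4 (Partial match).** A *partial match* of a statement $\mathsf E$ on $w$ is a map $m$ from the terms of $\mathsf E$ to $\{1,\dots,n+1\}$ such that, for each name $a[x=v]$ and each constraint $T'-T\le c$:

- **(M1)** $m(\mathrm{start}(a))=n+1$, or the letter at position $m(\mathrm{start}(a))$ contains $\mathrm{start}(x,v)$;
- **(M2)** $m(\mathrm{end}(a))=\mathrm{next}_a\big(m(\mathrm{start}(a))\big)$;
- **(M3)** $m(T)=n+1$, or $m(T')\le m(T)+c$.

When $w$ comes from an event sequence, the matches of $\mathsf E$ are exactly the partial matches that never take the value $n+1$.

Let $K\ge2$ be the least integer with $K\ge|c|+2$ for all constraints of $\mathsf R$. The *profile* of $m$ records the age of each term, capped at $K$:
$$q(T)=\min\big(n+1-m(T),\,K\big).$$
Thus $q(T)=0$ means that $T$ is not yet placed, and $q(T)=1$ means that it is placed at the last letter.

Let $Q_{\mathsf E}$ be the set of all maps from the terms of $\mathsf E$ to $\{0,\dots,K\}$, and let $Q$ be the disjoint union of $Q_{\mathsf E_1},\dots,Q_{\mathsf E_k}$. A profile is *complete* if it has no zero entry. On the empty word each statement has a single partial match, whose profile is all zeros. Let $Z\subseteq Q$ be the set of these profiles.

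**Definition 5 (Step).** For $q\in Q_{\mathsf E}$ and $A\subseteq\mathsf A$, the set $\mathrm{step}_A(q)$ consists of the $q'\in Q_{\mathsf E}$ such that, for all terms, names $a[x=v]$ and constraints $T'-T\le c$:

- **(S0)** $q'(T)=\min(q(T)+1,K)$ if $q(T)>0$, and $q'(T)\in\{0,1\}$ otherwise;
- **(S1)** if $q'(\mathrm{start}(a))=1$, then $\mathrm{start}(x,v)\in A$;
- **(S2)** $q'(\mathrm{end}(a))=1$ if and only if $q(\mathrm{start}(a))>0$, $q(\mathrm{end}(a))=0$ and $\mathrm{end}(x,v)\in A$;
- **(S3)** if $q(T)=0$ or $q(T')=0$, then $q'(T)=0$ or $q'(T)-q'(T')\le c$.

For $X\subseteq Q$, let $\mathrm{step}_A(X)=\bigcup_{q\in X}\mathrm{step}_A(q)$.

Say that a map $m'$ from terms to $\{1,\dots,n+2\}$ *extends* $m$ if $m=\min(m',n+1)$.

**Lemma 1.** *Every partial match on $wA$ extends a partial match on $w$. If $m$ is a partial match on $w$ with profile $q$, then $\mathrm{step}_A(q)$ is the set of profiles of the partial matches on $wA$ that extend $m$.*

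*Proof.* Let $m'$ be a partial match on $wA$, and let $m=\min(m',n+1)$. Conditions (M1) and (M2) survive the removal of the last letter, since a start or end not found in $w$ is sent to $n+1$. For (M3), if $m(T)\le n$, then $m(T')\le m'(T')\le m'(T)+c=m(T)+c$.

Now fix a partial match $m$ on $w$. An extension $m'$ chooses $n+1$ or $n+2$ for each term with $m(T)=n+1$. These choices correspond exactly to the profiles $q'$ allowed by (S0). We check that (M1)–(M3) for $m'$ are equivalent to (S1)–(S3).

Condition (M1) is new only for a start placed at $n+1$, where it is (S1).

If $m(\mathrm{end}(a))\le n$, then (M2) and (S2) both hold. Otherwise, on $wA$, the value $\mathrm{next}_a(m'(\mathrm{start}(a)))$ is $n+1$ if $m(\mathrm{start}(a))\le n$ and $\mathrm{end}(x,v)\in A$, and it is $n+2$ in all other cases. So (M2) is (S2).

Condition (M3) is inherited from $m$ if $q(T)$ and $q(T')$ are both positive. Otherwise it is (S3) with the uncapped ages $n+2-m'$ in place of $q'$. One of the two ages is then at most 1. If the other exceeds $K$, their difference has the same sign before and after capping, and has absolute value at least $K-1>|c|$ in both cases. So capping does not affect the test. ∎

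### 3.2 The automaton

Suppose first that $\mathsf R$ has a trigger. For $1\le i\le n+1$, let
$$X_i(w)=\{\text{profiles of the partial matches } m \text{ of } \mathsf E_1,\dots,\mathsf E_k \text{ on } w \text{ with } m(\mathrm{start}(a_0))=i\}.$$
The automaton $\mathcal A_{\mathsf R}$ stores $X_{n+1}(w)$ and the *set* of the $X_i(w)$ for the triggers $i$. It does not remember which trigger gave which set.

Formally, its states are pairs $(U,\mathcal F)$ with $U\subseteq Q$ and $\mathcal F\subseteq 2^Q$, and the initial state is $(Z,\emptyset)$. To read a letter $A$, let
$$U_b=\{q\in\mathrm{step}_A(U) : q(\mathrm{start}(a_0))=b\}\qquad(b=0,1).$$
The next state is $(U_0,\mathcal F')$, where $\mathcal F'$ consists of the sets $\mathrm{step}_A(X)$ for $X\in\mathcal F$, together with $U_1$ if $\mathrm{start}(x_0,v_0)\in A$. A state is final if every $X\in\mathcal F$ contains a complete profile. Only reachable states are kept.

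If $\mathsf R$ is triggerless, $\mathcal A_{\mathsf R}$ is the plain subset automaton. It starts from $Z$, moves from $X$ to $\mathrm{step}_A(X)$, and accepts when $X$ contains a complete profile.

One more automaton, $\mathcal T_P$, checks Definition 1 and that the variables are respected. For each variable it stores the last action and the time elapsed since then, capped just above the largest finite duration bound. One flag says whether an event has been read. Another says whether some variable has ended without restarting, which forbids any further event. Each requirement can be tested from these data and the incoming event, and a violation leads to a rejecting sink. This takes $2^{O(|P|^2)}$ states.

Let $\mathcal A_P$ be the product of $\mathcal T_P$ and all the $\mathcal A_{\mathsf R}$, where the latter read each event of $\Sigma$ as a block of letters.

**Theorem 1 (Soundness and completeness).** *The deterministic automaton $\mathcal A_P$ accepts a word over $\Sigma$ if and only if it is a solution plan for $P$.*

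*Proof.* Let $\mathsf R$ have a trigger. By Lemma 1, $X_i(wA)=\mathrm{step}_A(X_i(w))$ for $i\le n$. By the same lemma, $\mathrm{step}_A(X_{n+1}(w))$ splits into $X_{n+1}(wA)$ and $X_{n+2}(wA)$, according to whether $\mathrm{start}(a_0)$ has age 1 or 0. By induction, the state of $\mathcal A_{\mathsf R}$ after $w$ is therefore
$$\Big(X_{n+1}(w),\ \{X_i(w) : i\le n,\ \mathrm{start}(x_0,v_0)\in w_i\}\Big).\tag{1}$$
On an event sequence, $X_i(w)$ contains a complete profile exactly when some statement has a match in which $a_0$ starts at $i$. So state (1) is final exactly when $\mathsf R$ is satisfied.

For a triggerless rule, Lemma 1 shows that the state after $w$ is the set of profiles of all partial matches on $w$, and the same conclusion follows. The remaining requirements are checked by $\mathcal T_P$. ∎

### 3.3 The size of the automaton

There are triply exponentially many families $\mathcal F\subseteq 2^Q$. We show that the reachable ones have only exponentially many members.

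We use three facts about the median of three numbers. It is one of the three, it is nondecreasing in each argument, and it commutes with every nondecreasing or nonincreasing function.

**Lemma 2 (Median).** *If $m_1,m_2,m_3$ are partial matches of $\mathsf E$ on $w$, then so is their termwise median $m$. Its profile is the termwise median of their profiles.*

*Proof.* Condition (M1) holds because $m(\mathrm{start}(a))$ is one of the three values $m_j(\mathrm{start}(a))$. Condition (M2) holds because the median commutes with $\mathrm{next}_a$.

Condition (M3) says that $m(T')\le f(m(T))$, where $f(t)=t+c$ for $t\le n$ and $f(n+1)=\infty$. Since $f$ is nondecreasing,
$$m(T')=\operatorname{med}_j\, m_j(T')\ \le\ \operatorname{med}_j\, f(m_j(T))=f(m(T)).$$
Finally, the median commutes with $t\mapsto\min(n+1-t,K)$, which gives the claim on profiles. ∎

**Lemma 3.** *Let $\mathsf E$ be a statement of a rule with a trigger. For every word $w$, the sets $Y_i=X_i(w)\cap Q_{\mathsf E}$, with $1\le i\le n$, take at most $2|Q_{\mathsf E}|+2$ different values.*

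*Proof.* Let $i_1<i_2<i_3$, and suppose that $q\in Y_{i_1}\cap Y_{i_3}$ and $Y_{i_2}\ne\emptyset$. Choose partial matches of $\mathsf E$ that place $\mathrm{start}(a_0)$ at $i_1$, $i_2$ and $i_3$, the first and the third having profile $q$. Their median is a partial match that places $\mathrm{start}(a_0)$ at $i_2$. Its profile is $q$, because two of the three profiles equal $q$. Hence $q\in Y_{i_2}$.

Now list the nonempty sets $Y_i$ by increasing $i$. We have shown that the sets containing a given profile are consecutive in this list. So each profile enters at most once and leaves at most once, and the list changes at most $2|Q_{\mathsf E}|$ times. It thus has at most $2|Q_{\mathsf E}|+1$ values, and the empty set accounts for one more. ∎

**Theorem 2 (Size of the automaton).** *The automaton $\mathcal A_P$ has $2^{2^{O(|P|^2)}}$ states, and it can be constructed within the same time bound.*

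*Proof.* Consider a rule with a trigger. Each $X_i(w)$ is determined by its intersections with $Q_{\mathsf E_1},\dots,Q_{\mathsf E_k}$. By (1) and Lemma 3, every reachable state $(U,\mathcal F)$ has
$$|\mathcal F|\le h:=\prod_{j=1}^k\big(2|Q_{\mathsf E_j}|+2\big).$$
We have $K=2^{O(|P|)}$, and there are $O(|P|)$ statements with $O(|P|)$ terms in total. Hence both $|Q|$ and $h$ are $2^{O(|P|^2)}$.

A reachable state is a list of at most $h+1$ subsets of $Q$, so it can be written with $2^{O(|P|^2)}$ bits. The same is true for a triggerless rule, for $\mathcal T_P$, and hence for the product $\mathcal A_P$. This bounds the number of states.

The alphabet has $2^{O(|P|)}$ symbols, and Definition 5 gives each successor in time $2^{O(|P|^2)}$. A search from the initial state therefore builds $\mathcal A_P$ within the stated time. ∎

## 4 Controller synthesis

Let $G=(\mathsf{SV}_C,\mathsf{SV}_E,\mathcal S,\mathcal D)$ be a game. Let $\mathcal A_{\mathcal S}$ and $\mathcal A_{\mathcal D}$ be the automata of Section 3 for $(\mathsf{SV},\mathcal S)$ and $(\mathsf{SV},\mathcal D)$.

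### 4.1 From the automaton to the arena

Call a move of Charlie *short* if it is not $\mathrm{wait}(\delta)$ with $\delta>1$. Rounds with short moves produce only delays equal to 1. The arena contains only these rounds, and the proof of Theorem 4 shows that longer waits never help Charlie.

A starting round may still modify the last event, so we keep that event apart. Let $\bar\mu=\bar\nu e$ be a partial plan with unit delays and last event $e$. Its *summary* $[\bar\mu]$ consists of:

- the states of $\mathcal A_{\mathcal S}$ and $\mathcal A_{\mathcal D}$ after $\bar\nu$;
- the last action on each variable in $\bar\nu$, and whether $\bar\nu$ is empty;
- the event $e$.

The empty plan has a summary $[\varepsilon]$ of its own.

**Theorem 3 (Arena).** *There are $2^{2^{O(|G|^2)}}$ summaries. From $[\bar\mu]$ one can compute whether $\bar\mu$ is successful, whether it is admissible, which rounds are applicable to it, and $[\rho(\bar\mu)]$ for each applicable round $\rho$ with a short move.*

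*Proof.* The count follows from Theorem 2. By Theorem 1, success and admissibility are decided by feeding $e$ to the two stored states. The last two items of the summary determine the open tokens, and also whether the outcome of a round obeys Definition 1. Hence they determine applicability.

A starting round enlarges $e$. An ending round updates the first two items with $e$ and stores the new event in its place. The case of $[\varepsilon]$ is immediate. ∎

Let $N$ be the set of summaries reachable from $[\varepsilon]$ by such rounds. Let $F_{\mathcal S},F_{\mathcal D}\subseteq N$ be the sets of successful and admissible ones. For $s\in N$, let $M(s)$ be the set of Charlie's applicable short moves, or the pass if there are none. For $\alpha\in M(s)$, let $\mathrm{Succ}(s,\alpha)$ be the set of summaries resulting from Eve's replies. Both $M(s)$ and $\mathrm{Succ}(s,\alpha)$ are nonempty.

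### 4.2 Computing the winning strategy

Charlie must ensure that, if an admissible plan ever occurs, then a successful plan occurs too. We understand this to be the reading of Definition 3 behind the logical encoding in [8]. It is handled by two attractors:
$$
\begin{aligned}
\mathit{Att}_0&=F_{\mathcal S},\\
\mathit{Att}_{i+1}&=\mathit{Att}_i\cup\{s\in N : \mathrm{Succ}(s,\alpha)\subseteq \mathit{Att}_i\text{ for some }\alpha\in M(s)\},\\[1ex]
\mathit{Lose}_0&=F_{\mathcal D}\setminus \mathit{Att},\\
\mathit{Lose}_{i+1}&=\mathit{Lose}_i\cup\{s\in N\setminus\mathit{Att} : \mathrm{Succ}(s,\alpha)\cap \mathit{Lose}_i\ne\emptyset\text{ for all }\alpha\in M(s)\}.
\end{aligned}
$$
Here $\mathit{Att}=\bigcup_i\mathit{Att}_i$ and $\mathit{Lose}=\bigcup_i\mathit{Lose}_i$. Each sequence stabilizes within $|N|$ steps.

**Theorem 4 (Controller synthesis).** *Charlie has a winning strategy for $G$, in the sense of Definition 3, if and only if $[\varepsilon]\notin\mathit{Lose}$. In time $2^{2^{O(|G|^2)}}$ one can decide whether this holds and, if it does, construct a finite-state controller that implements a winning strategy.*

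*Proof.* Suppose that $[\varepsilon]\notin\mathit{Lose}$. Charlie chooses a move $\alpha\in M(s)$ according to the current summary $s$.

- If $s\in\mathit{Att}_{i+1}\setminus\mathit{Att}_i$, he chooses $\alpha$ with $\mathrm{Succ}(s,\alpha)\subseteq\mathit{Att}_i$.
- If $s\notin\mathit{Att}\cup\mathit{Lose}$, he chooses $\alpha$ with $\mathrm{Succ}(s,\alpha)\cap\mathit{Lose}=\emptyset$. Such a move exists, since otherwise $s$ would be in $\mathit{Lose}$.
- Otherwise he chooses any $\alpha\in M(s)$.

Plans without a summary in $N$ never arise, and on them the strategy is arbitrary. A play that enters $\mathit{Att}$ reaches $F_{\mathcal S}$. Any other play stays outside $\mathit{Att}\cup\mathit{Lose}$, which contains $F_{\mathcal D}$, so Eve's strategy in that play is not admissible. Hence Charlie's strategy is winning.

Suppose instead that $[\varepsilon]\in\mathit{Lose}$. Eve answers every $\mathrm{wait}(\delta)$ as she would answer $\mathrm{wait}(1)$. This is possible because applicability does not depend on delays, and a reply $\mathrm{play}(1,A_E)$ has the same outcome after both moves. The play therefore stays in $N$. She replies as follows.

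- If $s\in\mathit{Lose}_{i+1}\setminus\mathit{Lose}_i$, she moves into $\mathit{Lose}_i$.
- At any other $s\notin\mathit{Att}$, she moves outside $\mathit{Att}$. This is possible, since otherwise $s$ would be in $\mathit{Att}$.

Elsewhere her strategy is arbitrary. Against every strategy for Charlie, the play reaches $\mathit{Lose}_0\subseteq F_{\mathcal D}$ and never enters $\mathit{Att}\supseteq F_{\mathcal S}$. So her strategy is admissible, and no strategy for Charlie is winning.

There are exponentially many rounds with short moves at each summary. By Theorems 2 and 3, the arena and both fixpoints can thus be computed within the stated time. The controller has state set $N$ and initial state $[\varepsilon]$. It outputs the move chosen above and updates its state on Eve's reply. ∎

**Remark.** In [1] the controller comes from a single reachability game, whose target is the set of plans that violate $\mathcal D$ or satisfy $\mathcal S$. Our first fixpoint solves that game too, with this target in place of $F_{\mathcal S}$. However, it is not equivalent to Definition 3, because a plan may violate $\mathcal D$ merely through a request that is still pending.

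For example, take a controlled variable $x$ and an external variable $y$, each with a single uncontrollable value $v$ of duration between 1 and 2. Let $\mathcal D$ consist of $\top\to\exists a[y=v]$, and let $\mathcal S$ consist of the unsatisfiable rule
$$\top\to\exists a[y=v]\,.\,\mathrm{start}(a)\le_{1,1}\mathrm{start}(a).$$
Both $\varepsilon$ and the plan after the first round violate $\mathcal D$, so the reachability target is met at once. Yet Eve has an admissible strategy: she starts $y$ in the first round and ends it in the second. Charlie therefore has no winning strategy.

## 5 Conclusions

We have reproved that the solution plans of a discrete-time timeline-based planning problem are recognized by a deterministic automaton of doubly exponential size. We have derived from it a synthesis procedure whose running time matches the 2EXPTIME lower bound of [8]. The automaton is a subset construction carried out for each trigger, and its size is controlled by the closure of partial matches under medians.

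The counting argument uses only that the conditions on a match are unary or are expressed by monotone functions. It would be interesting to know which extensions of the rule language keep this property. Another question is whether the interval structure found in Lemma 3 yields a useful symbolic representation of the arena.
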